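# Fast randomized Fourier transforms on arbitrary graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a symmetric $n\times n$ matrix with fast matrix-vector multiplication is approximately diagonalized by an orthogonal matrix with the same property. For any sparse matrix and any fixed accuracy, we construct in nearly linear time an orthogonal transform, applicable in nearly linear time, whose basis vectors are approximate eigenvectors apart from an arbitrarily small fraction. If the eigenvalues fill an interval, the exceptional vectors can be eliminated at the same cost. For an arbitrary spectrum they can be eliminated at cost $n^{4/3+o(1)}$ per transform. For methods that access the matrix through multiplications, with storage included in the cost, we prove that the exponent $4/3$ is optimal and that a single spectral gap forces it. We give applications to spectral embedding and to Laplacians of arbitrary graphs.

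## 1 Introduction

Let $C$ be a real symmetric $n\times n$ matrix with $\|C\|\le1$, and suppose that one matrix-vector multiplication (matvec) by $C$ costs $T\ge n$ operations. We seek an orthogonal matrix $Q$ and a diagonal matrix $\Lambda$ such that

$$Q^\top CQ\approx\Lambda,\qquad\text{and matvecs by }Q\text{ and }Q^\top\text{ are fast.}$$

For the Laplacian of a cycle, the fast Fourier transform (FFT) solves this problem. For a general graph, $Q$ is called the graph Fourier transform [4]. It is a dense matrix with no evident structure, and applying it directly costs $n^2$ operations.

Standard eigensolvers [2, 3] write down $k$ eigenvectors and spend at least order $nk^2$ operations keeping them orthogonal. Lindsey [1] observed that the corresponding spectral projector, regularized by the binary von Neumann entropy, is a matrix function that can be applied in $O(n)$ time for graphs of bounded degree. Applying its square root to $O(k\log n)$ random vectors gives an approximate spectral embedding in $O(nk\log n)$ time. These vectors are redundant and are not orthonormal. We ask whether a true orthonormal basis can be had for roughly the price of the projector itself.

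Several lines of work address versions of this question. Polynomial filters give fast but redundant frames [5], and sampling them gives nonredundant but nonorthogonal filter banks [6]. Fast eigenvector transforms are known under structural assumptions such as graph symmetry [7] or tridiagonality [8]. For general graphs, Le Magoarou, Gribonval and Tremblay [9], Frerix and Bruna [10], and Rusu and Rosasco [11] fit short products of Givens rotations or similar factors. None of these works proves a subquadratic bound at prescribed accuracy for all sparse graphs, and [11] leaves a theory of such factorizations as an open problem. For the related task of applying a sparse inverse, block Krylov representations cost about $n^{3/2}$ field operations [12].

Our results, stated for $T=O(n)$ and fixed $\varepsilon,\theta>0$, are as follows. The algorithms use words of polylogarithmic length.

1. Every $C$ has an orthogonal transform, constructed and applied in $n\operatorname{polylog}n$ operations, in which all but $\theta n$ basis vectors lie in spectral windows of width $\varepsilon$ (Theorem 7). This diagonalizes $C$ to any fixed accuracy in the normalized Frobenius norm.
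2. If the eigenvalues fill an interval, the same cost gives $\|Q^\top CQ-\Lambda\|\le3\varepsilon$ in operator norm (Theorem 9).
3. Every $C$ has a transform with $\|Q^\top CQ-\Lambda\|\le\varepsilon$ whose storage and application cost are $n^{4/3+o(1)}$ (Theorem 10).
4. In the matvec model, a method that achieves the operator norm guarantee for all $C$, with $S$ stored bits and $t$ matvecs per transform, has $S+nt\ge n^{4/3-o(1)}$ (Theorem 11).

Thus spectral gaps, which usually help an eigensolver, are an obstacle to a fast transform. The lower bound concerns oracle access and does not exclude faster transforms for explicitly given sparse matrices. Our costs are polynomial in $1/\varepsilon$, and we make no claim of practical efficiency.

The construction starts from the filtered sketch of [1], but uses slightly *fewer* random vectors than the rank of the filter. The sketch is then well conditioned and can be orthonormalized implicitly by a polynomial. By recursion, all but $r$ directions are captured with about $n/r$ matvecs. The last $r$ directions cost about $r^2$ operations, and the two costs balance at $r=n^{2/3}$.

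The paper is organized as follows. Section 2 introduces spectral slices and filters. Section 3 constructs the incomplete basis, and Section 4 completes it in three ways. Section 5 proves the lower bound, and Section 6 gives applications.

## 2 Spectral slices and filters

### 2.1 Precision and cost

Fix $\varepsilon,\theta\in(0,1]$, with $\theta=1$ where it plays no role. Let $N$ be the larger of $n/(\varepsilon\theta)$ and a large absolute constant. The notation $\tilde O$ hides powers of $\log N$. An event holds *with high probability* if it fails with probability at most $N^{-10}$.

We compute with words of $O(\log^3N)$ bits at working precision $u=e^{-\log^3N}$, and matvecs by $C$ are assumed accurate to this precision. An error is *negligible* if it is at most $uN^{O(\log N)}$. Every matrix below is defined exactly in terms of $C$ and the random choices. To *apply* a matrix means to multiply a unit vector by it with negligible error.

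We use the following standard fact. If the spectrum of a symmetric matrix $A$ lies in $[\kappa^2,O(1)]$, then Chebyshev expansion applies $A^{-1}$ and $A^{-1/2}$ with $\tilde O(1/\kappa)$ matvecs by $A$.

Rounding errors can be accounted for once. Our procedures consist of explicit matrix products, FFTs, powers of unitary matrices, Taylor series of bounded matrices, and Chebyshev recurrences, each of length $N^{O(1)}$. Each magnifies the errors of its subroutines by at most $N^{O(1)}$. For the Chebyshev recurrence this holds because errors propagate through polynomials of the second kind, which are bounded on $[-1,1]$ by their degree plus one. The procedures are nested to depth $O(\log N)$, so the total error is negligible.

### 2.2 Slices

Draw $a$ uniformly from $[0,\varepsilon)$. The *slices* are the $J=O(1/\varepsilon)$ intervals

$$I_j=[a+j\varepsilon,\ a+(j+1)\varepsilon)$$

that meet $[-1,1]$. Randomly shifted windows are used similarly in [13]. Let $x_j$ be the midpoint of $I_j$, and let $P_j$ be the spectral projector of $C$ for $I_j$. We call a vector *sliced*, with *label* $j$, if it lies in the range of $P_j$.

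Sliced vectors are eigenvectors of $\bar C=\sum_jx_jP_j$, and $\|C-\bar C\|\le\varepsilon/2$. Suppose that $Q=[V\ \ V_0]$ is orthogonal and that the columns of $V$ are sliced. If $\Lambda$ lists the corresponding midpoints, then

$$\|Q^\top CQ-\Lambda\oplus C_0\|\le\varepsilon,\qquad C_0:=V_0^\top CV_0.\tag{2.1}$$

With probability at least $0.99$,

$$\text{no eigenvalue of }C\text{ lies within }\varepsilon/(200n)\text{ of an endpoint of a slice.}\tag{2.2}$$

On this event, dense diagonalization produces sliced vectors. Indeed, let $\mathcal U$ be a subspace invariant under every $P_j$. The compression of $C$ to $\mathcal U$ is a direct sum over $j$, and the spectra of the summands are separated by at least $\varepsilon/(100n)$. Hence an orthonormal basis of $\mathcal U$ that diagonalizes the compression up to negligible error is negligibly far from a sliced orthonormal basis. The labels can be read from the diagonal.

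### 2.3 Matvecs

Let $\varphi$ be the probability density proportional to $\exp(-1/(1-4x^2))$ on $(-\frac12,\frac12)$. Its Fourier transform satisfies the classical bound $\hat\varphi(\omega)=O(e^{-c\sqrt{|\omega|}})$. For $N^{-O(1)}\le\tau\le1$ and $[\alpha,\beta]\subset[-\frac12,\frac32]$, the *$\tau$-filter of* $[\alpha,\beta]$ is

$$f=\mathbf 1_{[\alpha,\beta]}*\tau^{-1}\varphi(\cdot/\tau).$$

It takes values in $[0,1]$, equals one on $[\alpha+\frac\tau2,\beta-\frac\tau2]$, and vanishes outside $(\alpha-\frac\tau2,\beta+\frac\tau2)$. Its *bank* consists of the matrices

$$F_j=f\big(\varepsilon^{-1}(C-aI)-jI\big).$$

As in filter diagonalization [14], the entire bank costs little more than one filter.

**Proposition 1.** *The maps $y\mapsto(F_jy)_j$ and $(y_j)_j\mapsto\sum_jF_jy_j$ can be applied with $\tilde O(1/(\varepsilon\tau))$ matvecs by $C$ and $\tilde O(T/(\varepsilon\tau))$ operations.*

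*Proof.* Let $D$ be a power of two in $[16/\varepsilon,32/\varepsilon]$. The function $f$ is supported in $[-1,2]$ and is only evaluated in $[-3/\varepsilon,3/\varepsilon]$, so we may replace it by its $D$-periodization. Thus

$$F_j=\sum_{l\in\mathbb Z}\frac{\hat f(2\pi l/D)}{D}\,e^{-2\pi ijl/D}Z^l,\qquad Z=\exp\Big(\frac{2\pi i\,(C-aI)}{\varepsilon D}\Big).$$

The sum can be truncated at $|l|=\tilde O(D/\tau)$. Each retained coefficient requires $\hat\varphi$ at an argument of size $\tilde O(1)$, which the trapezoidal rule provides with $\tilde O(1)$ nodes. The exponent in $Z$ has norm less than one, so a Taylor series applies $Z^{\pm1}$ with $\tilde O(1)$ matvecs.

For the first map, generate the vectors $Z^ly$, add their weighted values within each residue class modulo $D$, and perform an FFT of length $D$ in each coordinate. For the second, perform the FFTs first and then use Horner's rule in $Z$ and $Z^{-1}$. ∎

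## 3 Orthonormal vectors from sketches

### 3.1 Nearly square sketches

For $\kappa\in(0,\frac12]$ put $d_0=\lceil c_0\kappa^{-6}\log^4N\rceil$, where $c_0$ is a large constant. A *sketch* with $s\ge d_0$ columns is a matrix $G\in\mathbb R^{n\times s}$ with independent entries, equal to $\pm p^{-1/2}$ with probability $p/2$ each and to zero otherwise, where $p=d_0/s$. With high probability it has $O(nd_0)$ nonzero entries.

**Proposition 2.** *Let $U\in\mathbb R^{n\times d}$ be a fixed matrix with orthonormal columns. Suppose that $D:=\max(d,s)\le N^{O(1)}$ and $\min(d,s)\le(1-\kappa)D$. With high probability, all $\min(d,s)$ singular values of $U^\top G/\sqrt D$ lie in $[\kappa/5,\,3]$.*

*Remark 3.* The linear dependence on $\kappa$ in the lower bound determines the exponent $4/3$. The case $s>d$, and the idea of proving it by universality, are due to Chenakkod, Dereziński, Dong and Rudelson [15]. We mainly need the case $s<d$.

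*Proof.* We use the spectrum universality theorem of Brailovskaya and van Handel [16]. Let $X=Z_0+\sum_iZ_i$ be a symmetric matrix of dimension $n'$, with $Z_0$ deterministic and the $Z_i$ independent and centered, $\|Z_i\|\le R$. Let $X_{\rm g}$ be Gaussian with the same mean and covariance, and put

$$\sigma^2=\|\mathbb E(X-Z_0)^2\|,\qquad\sigma_*^2=\sup_{\|v\|=\|w\|=1}\mathbb E|\langle v,(X-Z_0)w\rangle|^2.$$

The theorem states that, with probability at least $1-n'e^{-t}$, the Hausdorff distance between the spectra of $X$ and $X_{\rm g}$ is at most an absolute constant times

$$\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt.$$

Let $M$ be $U^\top G/\sqrt D$ or its transpose, whichever has $D$ rows, and take

$$X=\begin{pmatrix}\kappa I&M\\M^\top&0\end{pmatrix},$$

with one summand for each entry of $G$. The entries of $M$ are uncorrelated with variance $1/D$, and the rows of $U$ have norm at most one. Hence $\sigma\le1$, and both $\sigma_*$ and $R$ are at most $d_0^{-1/2}$. For $c_0$ large, the spectra are within $\kappa/100$ with high probability.

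The eigenvalues of $X$ are $\kappa$ and the two roots of $\lambda(\lambda-\kappa)=\varsigma^2$ for each singular value $\varsigma$ of $M$. In the Gaussian model all singular values lie in $[\kappa/4,\,2+\kappa/4]$, except with probability $2e^{-\kappa^2D/32}$ [17, Theorem II.13]. Then $X_{\rm g}$ has no eigenvalue in $(-0.059\kappa,\kappa)$.

Consequently every nonpositive eigenvalue of $X$ is at most $-0.049\kappa$, which gives $\varsigma^2\ge\kappa^2/25$. Finally, $\|M\|\le\|X\|\le2+\frac54\kappa+\frac{\kappa}{100}\le3$. ∎

### 3.2 Recursive construction

We build a matrix $V$ with orthonormal sliced columns in $m$ stages, starting with no columns. Let $k_j$ denote the current number of columns with label $j$.

In stage $i$ put $\tau=\kappa^i/(800m)$. Let $F_j^-$, $F_j$, $F_j^+$ be the banks of the $\tau$-filters of

$$[\tfrac{3\tau}2,\,1-\tfrac{3\tau}2],\qquad[\tfrac\tau2,\,1-\tfrac\tau2],\qquad[-\tfrac\tau2,\,1+\tfrac\tau2],$$

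respectively. Then $0\preceq F_j^-\preceq F_j\preceq P_j\preceq F_j^+$, and $F_j$ is the identity on the range of $F_j^-$. The stage consists of the following steps.

1. By randomized trace estimation, find integers $n_j^-\le\operatorname{Tr}F_j^-$ and $n_j^+\ge\operatorname{Tr}F_j^+$, each within $1+\kappa^in/(4J)$ of the trace. Set $d_j=n_j^--k_j$ and $D_j=n_j^+-k_j$.
2. Call $j$ *active* if $d_j\ge2d_0$ and $D_j\le2d_j$. For each active $j$, draw a fresh sketch $G_j$ with $\lfloor(1-\kappa)d_j\rfloor$ columns.
3. Let $B$ have the column blocks $B_j=d_j^{-1/2}(I-VV^\top)F_jG_j$, for $j$ active.
4. Append the columns of $B(B^\top B)^{-1/2}$ to $V$.

Steps 3 and 4 only define matvec routines. Neither $B$ nor $V$ is ever formed.

**Proposition 4.** *Let $1\le m\le\log N$ and $\kappa^{-m}\le N^{O(1)}$. With probability at least $0.98$, the columns of $V$ are orthonormal and sliced, and their number is at least*

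$$n-3m\kappa^mn-\tilde O(\kappa^{-6}/\varepsilon).$$

*Both $V$ and $V^\top$ can be applied with*

$$K=(\log N)^{O(m)}\kappa^{-m-6}\varepsilon^{-1}$$

*matvecs by $C$ and $KT$ operations. The representation occupies $\tilde O(n\kappa^{-6}/\varepsilon)$ words, and its construction takes $KT\big(1+(n\varepsilon^2\kappa^{2m})^{-1}\big)$ operations.*

*Remark 5.* To miss only $r$ directions in a single stage, we would need filters of degree about $n/r$ inside a polynomial of degree about $n/r$. The recursion avoids this product because the sharpest filters occur only in the outermost stages, where they are called few times.

*Proof.* *Trace estimates.* For $0\preceq F\preceq I$, Hutchinson's estimator with $q\gtrsim\log N$ Gaussian vectors has error $O(\sqrt{n\log N/q})$ with high probability [18]. So step 1 needs $\tilde O(1+(n\varepsilon^2\kappa^{2i})^{-1})$ applications of each bank.

The integrals of the outer and inner filters differ by $4\tau$. Averaging over $a$ gives $\mathbb E\sum_j\operatorname{Tr}(F_j^+-F_j^-)\le4\tau n$. By Markov's inequality, this sum is at most $\kappa^in/2$ in every stage with probability at least $0.99$. Then

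$$\sum_j(D_j-d_j)\le\kappa^in+2J.\tag{3.1}$$

*Conditioning.* Assume inductively that the columns of $V$ are orthonormal and sliced, and put $\rho_j=\operatorname{rank}P_j-k_j$. Then $d_j\le\rho_j\le D_j$. The contraction

$$A_j=(I-VV^\top)F_j$$

maps into the $\rho_j$-dimensional part of the range of $P_j$ that is orthogonal to $V$.

The space $\{x:F_jx=x,\ V^\top x=0\}$ has dimension at least $n_j^--k_j=d_j$. For active $j$, let $U$ consist of $d_j$ orthonormal vectors in this space. Then $U^\top A_j=U^\top$, and Proposition 2 gives

$$\|B_jc\|\ge d_j^{-1/2}\|U^\top G_jc\|\ge\tfrac\kappa5\|c\|\quad\text{for all }c.$$

The row space of $A_j$ has dimension between $d_j$ and $2d_j$. Applying Proposition 2 to it gives $\|B_j\|\le3\sqrt2<5$. Both applications are legitimate because $G_j$ is independent of the earlier choices.

The blocks $B_j$ have mutually orthogonal ranges. Hence $B^\top B$ is block diagonal with spectrum in $[\kappa^2/25,\,25]$. The new columns are therefore orthonormal, sliced, and orthogonal to the old ones.

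*Counting.* If $j$ is active, the new value of $\rho_j$ is at most $(D_j-d_j)+\kappa\rho_j+1$. If $D_j>2d_j$, then $\rho_j\le2(D_j-d_j)$. If $d_j<2d_0$, then $\rho_j\le(D_j-d_j)+2d_0$. By (3.1), the number $r_i$ of columns missing after stage $i$ satisfies

$$r_i\le\kappa r_{i-1}+2\kappa^in+(2d_0+4)J,\qquad r_0=n.$$

Thus $r_m\le(2m+1)\kappa^mn+O(d_0J)$.

*Cost.* Let $T_i$ be the cost of applying $V$ or $V^\top$ after stage $i$, with $T_0=0$. A matvec by $B$ or $B^\top$ uses the previous $V$ and $V^\top$ once each, one filter bank, and at most $J$ sketches. Step 4 requires $\tilde O(1/\kappa)$ such matvecs. By Proposition 1,

$$T_i\le(\log N)^{O(1)}\kappa^{-1}\Big(T_{i-1}+(\kappa^{-i}+\kappa^{-6})\,T/\varepsilon\Big).$$

Induction gives $T_m\le KT$, and the same recursion counts the matvecs. Only $a$, the integers $d_j$ and the sketches need to be stored. ∎

## 4 Completion to an orthogonal transform

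### 4.1 Nearly linear cost

We first extend most of the columns of $V$ to a square orthogonal matrix with fast matvecs. The extension is a block Householder transformation in the form of Sun and Bischof [19]. To control its conditioning we use a real orthogonal analogue of Wegner's estimate [20].

**Proposition 6.** *Let $\Omega$ be an $n\times n$ orthogonal matrix and let $0<\eta<1$. Let $O$ be block diagonal, with independent Haar orthogonal blocks of size at least $1/\eta$. Then the eigenvalues $z_1,\dots,z_n$ of $O\Omega$ satisfy*

$$\mathbb E\sum_i\frac{\eta^2}{\eta^2+|1-z_i|^2}\le3\eta n.$$

*Proof.* Put $\rho=1-\eta$. For $|z|=1$ we have $|1-\rho z|^2=\eta^2+\rho|1-z|^2$, so

$$\frac{\eta^2}{\eta^2+|1-z|^2}\le\eta\,\frac{1-\rho^2}{|1-\rho z|^2}=\eta\operatorname{Re}\Big(\frac2{1-\rho z}-1\Big).$$

It therefore suffices to show that $\mathbb E\operatorname{Tr}(I-\rho O\Omega)^{-1}\le2n$.

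Write $O=O_1\oplus O_2$, where $O_1$ is a single block of size $b$, and partition $\Omega$ accordingly. The first diagonal block of $(I-\rho O\Omega)^{-1}$ is $(I-\rho O_1\Theta)^{-1}$, where

$$\Theta=\Omega_{11}+\Omega_{12}(I-\rho O_2\Omega_{22})^{-1}\rho O_2\Omega_{21}$$

is independent of $O_1$.

The matrix $\Theta$ is a contraction. To see this, given $x_1$, set $x_2=(I-\rho O_2\Omega_{22})^{-1}\rho O_2\Omega_{21}x_1$ and $y=\Omega x$. Then $y_1=\Theta x_1$ and $x_2=\rho O_2y_2$, so $\|y\|=\|x\|$ implies $\|y_1\|\le\|x_1\|$.

We claim that $|\mathbb E\operatorname{Tr}(O_1\Theta)^l|\le1$ for $l\ge1$. Let $\pi_\lambda$ be the irreducible polynomial representations of $GL_b$. We use two classical facts [21, Chapters I and VII]:

- $\operatorname{Tr}M^l$ is a signed sum of the characters $\operatorname{Tr}\pi_\lambda(M)$ over the hooks $\lambda=(l-h,1^h)$ with at most $b$ rows.
- The space of vectors in $\pi_\lambda$ fixed by the orthogonal group has dimension one if all parts of $\lambda$ are even, and dimension zero otherwise.

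Since $\mathbb E\pi_\lambda(O_1)$ is the orthogonal projector onto the fixed space, only $\lambda=(l)$ can contribute. Its contribution has modulus at most one, because $\pi_\lambda(\Theta)$ is a restriction of the contraction $\Theta^{\otimes l}$. This proves the claim.

The Neumann series now gives $\mathbb E\operatorname{Tr}(I-\rho O_1\Theta)^{-1}\le b+1/\eta\le2b$. Summing over the blocks finishes the proof. ∎

**Theorem 7.** *With probability at least $0.9$, one can construct an orthogonal $n\times n$ matrix $Q$ in which all but at most $\theta n$ columns are sliced, with known labels. The construction, and each application of $Q$ or $Q^\top$, takes $T\cdot\operatorname{poly}(\log n,1/\varepsilon,1/\theta)$ operations.*

*Remark 8.* By (2.1), a known diagonal matrix $\Lambda$ then satisfies $\|Q^\top CQ-\Lambda\|_{\rm F}\le(\varepsilon+\sqrt\theta)\sqrt n$.

*Proof.* Let $L=\lceil c_1\log N\rceil$ for a large constant $c_1$, and put $\kappa=\theta/8$ and $\eta=\theta/(1200L)$. If $n$ is below a suitable polynomial in $\log N$, $1/\varepsilon$ and $1/\theta$, diagonalize $C$ densely and use (2.2).

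Otherwise $n\ge1/\eta$, and Proposition 4 with $m=1$ gives a matrix $V$ with $k\ge n-\theta n/2$ columns. Let $E$ consist of the first $k$ columns of the identity. We proceed as follows.

1. Draw $O$ as in Proposition 6, with blocks of size $\Theta(1/\eta)$. Define $Y=E-OV$ and $X=\eta^2(Y^\top Y+\eta^2I)^{-1}$.
2. Compute estimates $\hat x_i\in[X_{ii}/2,\,2X_{ii}]$.
3. Discard each index $i\le k$ independently with probability $p_i=\min(1,L\hat x_i)$. Let $E_1,V_1,Y_1$ consist of the remaining columns of $E,V,Y$.
4. Define $A=Y_1^\top E_1$ and $Q=O^\top(I-Y_1A^{-1}Y_1^\top)$.

For step 2 we use the square root diagonal estimator of [1]. The average of $(X^{1/2}z)_i^2$ over $L$ standard Gaussian vectors $z$ has the law of $X_{ii}\chi_L^2/L$. So all estimates are valid with high probability.

Let $\Omega$ be any orthogonal matrix whose first $k$ columns are $V$, chosen independently of $O$. Then $Y^\top Y$ is a principal submatrix of $(I-O\Omega)^\top(I-O\Omega)$. Interlacing and Proposition 6 give $\mathbb E\operatorname{Tr}X\le3\eta n$. When the estimates are valid, $\sum_ip_i\le2L\operatorname{Tr}X$, and the latter has mean at most $\theta n/200$. Thus at most $\theta n/2$ indices are discarded, apart from an event of probability $0.01$.

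We next show that $Y_1$ is well conditioned. Let $W$ be diagonal, with entry $1/p_i$ if $i$ is discarded and zero otherwise. Then

$$X^{1/2}(I-W)X^{1/2}=\sum_i(1-W_{ii})\,X^{1/2}e_ie_i^\top X^{1/2}.$$

The terms are independent and centered, and they vanish when $p_i=1$. Each has norm at most $R=2/L$. Since $X\preceq I$, the sum of their second moments has norm at most $v=2/L$. The matrix Bernstein inequality [22] bounds the probability that the sum has norm at least $t$ by $2k\exp(-t^2/(2v+2Rt/3))$. Taking $t=\frac12$, we find with high probability that

$$I-W\preceq\tfrac12X^{-1}=\tfrac12\big(I+\eta^{-2}Y^\top Y\big).$$

On the remaining indices $W$ vanishes, and so $Y_1^\top Y_1\succeq\eta^2I$.

Since $E_1$ and $OV_1$ have orthonormal columns, $A+A^\top=Y_1^\top Y_1$. Hence the singular values of $A$ lie in $[\eta^2/2,\,2]$. The same identity gives

$$Q^\top Q=I-Y_1\big(A^{-1}+A^{-\top}-A^{-\top}(A+A^\top)A^{-1}\big)Y_1^\top=I.$$

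Moreover $QE_1=O^\top(E_1-Y_1)=V_1$, so at least $n-\theta n$ columns of $Q$ are sliced.

Finally, $X^{1/2}$ and $A^{-1}=(A^\top A)^{-1}A^\top$ are applied with $\tilde O(\eta^{-2})$ matvecs by $V$, $O$ and their transposes. A matvec by $O$ costs $O(n/\eta)$. ∎

### 4.2 Spectra without gaps

When every slice is well populated, the unresolved block $C_0$ in (2.1) can be absorbed without being diagonalized. The argument is a version of Berg's gradual exchange technique [23].

**Theorem 9.** *Suppose that the spectrum of $C$ lies in $[\alpha,\beta]$, and that every open subinterval of $[\alpha,\beta]$ of length $\varepsilon$ contains at least $\theta n$ eigenvalues. With probability at least $0.9$, one can construct an orthogonal $Q$ and a diagonal $\Lambda$ with*

$$\|Q^\top CQ-\Lambda\|\le3\varepsilon.$$

*The construction, and each application of $Q$ or $Q^\top$, takes $T\cdot\operatorname{poly}(\log n,1/\varepsilon,1/\theta)$ operations.*

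*Proof.* If $\beta-\alpha\le2\varepsilon$, take $Q=I$. Otherwise number the slices contained in $[\alpha,\beta]$ as $1,\dots,q$, in increasing order.

Apply Theorem 7 with $\theta/2$ in place of $\theta$, leaving $r\le\theta n/2$ exceptional columns. Each of the labels $1,\dots,q$ occurs at least $\theta n-r\ge r$ times. Select $r$ columns with each of these labels. On the exceptional and selected columns, the matrix $\Lambda\oplus C_0$ in (2.1) equals $M(C_0)$, where

$$M(\lambda)=\operatorname{diag}(\lambda,x_1,\dots,x_q)$$

and a matrix-valued function is evaluated at $C_0$ entry by entry. We index the coordinates by $0,\dots,q$. The spectrum of $C_0$ lies in $[\alpha,\beta]$.

Let $R_l(\phi)$ be the rotation by $\phi$ in coordinates $l-1$ and $l$. Let $\phi_l(\lambda)$ rise from $0$ to $\pi/2$ as $\lambda$ crosses slice $l$. Specifically, take $\pi/2$ times the sum, over slices $j\ge l$, of the bank functions of the $1$-filter of $[\frac12,\frac32]$. Put

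$$U(\lambda)=R_1(\phi_1(\lambda))\cdots R_q(\phi_q(\lambda)),\qquad\Delta=\operatorname{diag}(x_1,x_1,x_2,\dots,x_q).$$

We claim that

$$\|U(\lambda)^\top M(\lambda)U(\lambda)-\Delta\|\le\tfrac32\varepsilon\quad\text{for }\lambda\in[\alpha,\beta].\tag{4.1}$$

Suppose that $\lambda$ lies in slice $l$. The first $l-1$ rotations form a signed permutation, which turns $M(\lambda)$ into

$$\operatorname{diag}(x_1,\dots,x_{l-1},\lambda,x_l,\dots,x_q).$$

Replacing $\lambda$ by $x_l$ changes this matrix by at most $\varepsilon/2$. The result commutes with $R_l$ and is within $\varepsilon$ of $\Delta$. The remaining rotations are the identity, so (4.1) holds.

Below slice $1$ the conjugated matrix is $M(\lambda)$, and above slice $q$ it is $\operatorname{diag}(x_1,\dots,x_q,\lambda)$. In these cases (4.1) follows from $x_1-\alpha\le\frac32\varepsilon$ and $\beta-x_q\le\frac32\varepsilon$.

By the spectral theorem, $U(C_0)$ is orthogonal and conjugates $M(C_0)$ to within $\frac32\varepsilon$ of the diagonal matrix $\Delta\otimes I_r$. Composing it with the transform of Theorem 7 proves the error bound.

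Each factor of $U(C_0)$ is the exponential of a skew-symmetric matrix with two nonzero blocks $\pm\phi_l(C_0)$. It is applied by a Taylor series, using Proposition 1 for $C_0=V_0^\top CV_0$. This takes $\operatorname{poly}(\log N,1/\varepsilon)$ matvecs by $C_0$. ∎

### 4.3 Arbitrary spectra

For a general spectrum we run the recursion further and treat the last directions densely.

**Theorem 10.** *Let $1/n\le\varepsilon\le1$ and $r\ge1/\varepsilon$. With probability at least $0.9$, one can construct an orthogonal matrix $Q$ all of whose columns are sliced, with known labels. In particular $\|Q^\top CQ-\Lambda\|\le\varepsilon$. The representation occupies $n^{o(1)}(n/\varepsilon+r^2)$ words, and $Q$ and $Q^\top$ are applied with*

$$n^{o(1)}\frac n{\varepsilon r}\ \text{ matvecs by }C\qquad\text{and}\qquad n^{o(1)}\Big(\frac{nT}{\varepsilon r}+r^2\Big)\ \text{ operations.}$$

*For $r=(nT/\varepsilon)^{1/3}$, each application takes $n^{o(1)}(nT/\varepsilon)^{2/3}$ operations, and the construction takes $n^{1+o(1)}T/\varepsilon$ operations.*

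*Proof.* Take $\kappa=\exp(-\sqrt{\log N\log\log N})$, and let $m$ be the least nonnegative integer with $\kappa^mn\le r$. Both $1/\kappa$ and $(\log N)^{O(m)}$ are $n^{o(1)}$.

If $m=0$, let $V$ have no columns. Otherwise $\kappa^{-m}\le n/(\kappa r)$, and Proposition 4 gives a matrix $V$ applied with $K=n^{1+o(1)}/(\varepsilon r)$ matvecs. In either case, the projector $\Pi=I-VV^\top$ has rank $r'\le n^{o(1)}r$ and commutes with every $P_j$.

Draw a sketch $G$ with parameter $\frac12$ in place of $\kappa$ and with $s=\max(2r',d_0)$ columns. Put $Y=\Pi G/\sqrt s$. By Proposition 2, $Y$ has rank $r'$ and its nonzero singular values lie in $[\frac1{10},3]$.

Form the $s\times s$ matrices $Y^\top Y$ and $Y^\top CY$ using $O(s)$ matvecs by $Y$, $Y^\top$ and $C$. Two dense symmetric eigendecompositions, costing $\tilde O(s^3)$, yield $M\in\mathbb R^{s\times r'}$ with $\|M\|=O(1)$ such that, up to negligible error,

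$$(YM)^\top(YM)=I\qquad\text{and}\qquad(YM)^\top C(YM)\text{ is diagonal.}$$

On the event (2.2), $YM$ is negligibly far from a sliced orthonormal basis $V_0$ of the range of $\Pi$. Set $Q=[V\ \ V_0]$.

Storing and applying $M$ costs $O(s^2)$. The rest of $Q$ requires a constant number of matvecs by $V$, $G$ and their transposes. This gives the stated storage and application bounds.

For $r=(nT/\varepsilon)^{1/3}$ we have $n/(\varepsilon r)^2\le r$, because $T\ge1/\varepsilon$. Therefore the construction of $V$, the $O(s)$ matvecs, and the dense computations each cost $n^{o(1)}r^3$. ∎

## 5 Lower bound

A *scheme with $S$ bits and $t\ge1$ matvecs* consists of a map $C\mapsto w(C)\in\{0,1\}^S$ and two deterministic procedures. Each procedure receives $w(C)$ and a vector $x$. It may make $t$ adaptively chosen exact matvecs by $C$ and perform arbitrary measurable computations. No restriction is placed on the cost of finding $w(C)$.

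The scheme *succeeds* on $C$ if there are an orthogonal $Q$ and a diagonal $\Lambda$, with $\|Q^\top CQ-\Lambda\|\le\frac14$, such that the procedures return $Qx$ and $Q^\top x$ to within $n^{-10}\|x\|$ for every $x$. Shared random choices may be allowed, since they can be fixed by averaging.

**Theorem 11.** *There is a constant $c>0$ with the following property for all large even $n$. If a scheme succeeds with probability at least $\frac12$ on a uniformly random orthogonal projector of rank $n/2$, then*

$$(S+n)\,t^2\ge\frac{c\,n^2}{\log n}.$$

*In particular, $S+nt=\Omega\big(n^{4/3}/(\log n)^{1/3}\big)$.*

*Remark 12.* Theorem 10 with $\varepsilon=\frac14$ matches this entire tradeoff up to factors $n^{o(1)}$. The idea of the proof is that a basis certifies the exact rank of a projector, whereas few matvecs reveal little about the rank. Matvec lower bounds for rank testing appear in [24]. Removing stored advice by repeating a test is a known device for time-space tradeoffs; see [25].

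*Proof.* Write $P$ for the projector and put $k=n/2$.

*An isometry onto the range.* When the scheme succeeds, Weyl's inequality shows that exactly $k$ entries of $\Lambda$ are within $\frac14$ of one. Append $n$ bits to $w$ identifying them, and let $\Phi$ consist of the corresponding columns of $Q$. Then $\frac12I\preceq\Phi^\top P\Phi\preceq I$, so

$$\Psi=P\Phi(\Phi^\top P\Phi)^{-1/2}$$

is an isometry of $\mathbb R^k$ onto the range of $P$.

Truncate the binomial series for the inverse square root after $O(\log n)$ terms. This gives procedures $\operatorname{enc}$ and $\operatorname{dec}$ that apply $\Psi$ and $\Psi^\top$ with relative error $n^{-9}$, using $O(t\log n)$ matvecs.

Some fixed string makes these procedures correct on a set $\mathcal G$ of projectors of probability at least $2^{-S-n-1}$. We fix that string. The procedures can now be run with any projector as oracle, returning zero if they would exceed their matvec budget.

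*A test for the dimension.* Put $\sigma=n^{-2}$. Draw standard Gaussian vectors $x\in\mathbb R^k$ and $g\in\mathbb R^n$, and set

$$z=Pg,\qquad y=P\operatorname{enc}(x)+\sigma z.$$

Accept if

$$\|y\|^2\le\|x\|^2+2\qquad\text{and}\qquad\|\operatorname{dec}(y)-x\|^2\le\sigma^2(\|z\|^2+2).\tag{5.1}$$

The test uses $t'=O(t\log n)$ matvecs.

Suppose that $P\in\mathcal G$. With probability at least $\frac12$, both $\|x\|$ and $\|g\|$ are at most $2\sqrt n$. Then $y=\Psi x+\sigma z+O(n^{-8})$ and $\operatorname{dec}(y)-x=\sigma\Psi^\top z+O(n^{-8})$, and the test accepts.

Now let $P$ be any fixed projector of rank $d=k-r$, with $r\ge1$. The pair $(x,y)$ has density

$$(2\pi)^{-k/2}(2\pi\sigma^2)^{-d/2}\exp\big(-\tfrac12\|x\|^2-\tfrac12\|z\|^2\big)$$

on $\mathbb R^k\times\operatorname{range}(P)$, where $z=(y-P\operatorname{enc}(x))/\sigma$. On the event (5.1), the exponential is at most

$$e^2\exp\Big(-\frac{\|y\|^2}2-\frac{\|\operatorname{dec}(y)-x\|^2}{2\sigma^2}\Big).$$

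Integrating first in $x$ and then in $y$ bounds the acceptance probability by $e^2\sigma^r\le n^{-r}$.

*Repetition.* Take $r=\lfloor n/(8t')\rfloor$. If $r=0$, the theorem is immediate. Otherwise run $r$ independent tests with the same oracle, using $q=rt'\le n/8$ matvecs. Let $p_d$ be the probability that all of them accept when $P$ is uniformly random of rank $d$. We have shown that

$$p_k\ge2^{-S-n-1-r},\qquad p_{k-r}\le n^{-r^2}.\tag{5.2}$$

*Comparison of the two ranks.* We maintain the following invariant. After $i$ queries, $P$ is known on an invariant subspace $\mathcal K$ of dimension $2i$, and its restriction to $\mathcal K^\perp$ is conditionally a uniformly random projector of rank $d-i$.

To answer the next query, it suffices to reveal $Pv$ for one unit vector $v\perp\mathcal K$. By orthogonal invariance,

$$Pv=b_iv+\sqrt{b_i(1-b_i)}\;v',\qquad b_i\sim\operatorname{Beta}\Big(\frac{d-i}2,\frac{n-d-i}2\Big),$$

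where $v'$ is an independent uniform unit vector orthogonal to $\mathcal K$ and $v$. The span of $v$ and $v'$ is invariant, and $P$ acts there as the rank-one projector onto $Pv$. Add this span to $\mathcal K$. Rotations of the new orthogonal complement preserve everything revealed, so the invariant persists.

Thus $p_d=\mathbb E\,h(b_0,\dots,b_{q-1})$, where the $b_i$ are independent and $h$ is a $[0,1]$-valued function that does not depend on $d$.

Put $\alpha=(k-i)/2$. Under $d=k-r$, the likelihood ratio of $b_i$ for $d=k$ against $d=k-r$ has second moment

$$\left(\frac{\Gamma(\alpha+r/2)\,\Gamma(\alpha-r/2)}{\Gamma(\alpha)^2}\right)^2\le e^{8r^2/n}.$$

Here we used $\alpha-r/2\ge n/8$ and $(\log\Gamma)''(s)\le2/s$ for $s\ge1$. Independence and the Cauchy–Schwarz inequality give

$$p_k^2\le e^{8qr^2/n}\,p_{k-r}\le e^{r^2}p_{k-r}.$$

Combined with (5.2), this yields

$$2(S+n+1+r)\log2\ge r^2(\log n-1).$$

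Since $r\le n/8$ and $r=\Omega(n/(t\log n))$, the first assertion follows. The second follows from $(S+nt)^3\ge(S+n)(nt)^2$. ∎

## 6 Applications

### 6.1 Spectral embedding

Consider the semidefinite program treated in [1]:

$$\underset{X}{\text{minimize}}\ \operatorname{Tr}[CX]\qquad\text{subject to}\quad0\preceq X\preceq I,\quad\operatorname{Tr}X=k.$$

Let $\Phi$ consist of the $k$ columns with the lowest labels in Theorem 10. Then $\Phi\Phi^\top$ is optimal for the cost matrix $\bar C$, so it is within $\varepsilon k$ of optimal for $C$.

Suppose that $\lambda_{k+1}(C)-\lambda_k(C)\ge\varepsilon$. Then no slice contains both eigenvalues, and $\Phi\Phi^\top$ is exactly the optimizer. The rows of $\Phi$ give the unregularized spectral embedding in dimension $k$, up to a rotation. For sparse $C$ and a fixed gap, this embedding is stored in $n^{4/3+o(1)}$ words, and any row is produced in $n^{4/3+o(1)}$ operations. This holds even when $k$ is proportional to $n$, as in the experiments of [1]. Under the same gap assumption, Theorem 7 provides at least $k-\theta n$ orthonormal vectors in the range of the optimizer, in implicit form, in nearly linear total time.

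### 6.2 Graph Fourier transforms

Theorem 9 applies to random regular graphs of fixed degree at least three. First split off the constant eigenvector of the normalized adjacency matrix with one Householder reflection. The remaining spectrum converges to an interval [26], and its limiting density is positive inside that interval [27]. Hence, for each fixed $\varepsilon$ and with probability tending to one, the graph has a Fourier transform with operator norm error $\varepsilon$ and cost $n\operatorname{polylog}n$.

For arbitrary graphs, including dense ones, Theorem 10 gives relative accuracy at every frequency.

**Corollary 13.** *Let $L=I-D^{-1/2}AD^{-1/2}$ be the normalized Laplacian of a graph on $n$ vertices, with no isolated vertices and with positive integer weights bounded by $n^{O(1)}$. For $n^{-1/2}\le\varepsilon\le1$ there are an orthogonal $Q$ and a diagonal $\Lambda$ such that*

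$$(1-\varepsilon)L\preceq Q\Lambda Q^\top\preceq(1+\varepsilon)L,$$

*and $Q$ and $Q^\top$ can be applied in $n^{4/3+o(1)}/\varepsilon^2$ operations.*

*Proof.* By spectral sparsification [28], there is a graph Laplacian $M$ with $\tilde O(n/\varepsilon^2)$ nonzero entries such that $L'=D^{-1/2}MD^{-1/2}$ lies between $(1-\frac\varepsilon3)L$ and $(1+\frac\varepsilon3)L$. Choose $\alpha=n^{-O(1)}\le\frac1{10}$ so that the nonzero eigenvalues of $L'$ are at least $10\alpha/\varepsilon$. Put

$$\ell=\log(1/\alpha),\qquad C=\ell^{-1}\log(L'+\alpha I).$$

Then $\|C\|\le1$. In the identity

$$\log x=\int_{\mathbb R}\Big(\frac{e^s}{1+e^s}-\frac{e^s}{x+e^s}\Big)\,ds,$$

the integrand is analytic in a strip and decays exponentially. So the trapezoidal rule reduces a matvec by $C$ to $\tilde O(1)$ linear systems with matrices $M+(\alpha+e^s)D$. These are symmetric and diagonally dominant, and can be solved to working precision in nearly linear time with words of polylogarithmic length [29, 30]. Thus $T=\tilde O(n/\varepsilon^2)$.

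Apply Theorem 10 with slices of width $\varepsilon/(10\ell)$, which gives the stated cost. The kernel of $L'$ occupies a slice by itself, and we assign that slice the value zero in $\Lambda$. To every other slice assign $e^{\ell x_j}$. The ratio of this value to each corresponding eigenvalue of $L'$ lies in $[e^{-\varepsilon/20},\,e^{\varepsilon/20}(1+\frac\varepsilon{10})]$. Combining this with the sparsification error proves the claim. ∎
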